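# A Randomized Polynomial-Time Approximation Scheme for Weighted Correlation Clustering on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted correlation clustering can be solved exactly on series-parallel graphs and approximated arbitrarily well on planar graphs. We show that it has a randomized polynomial-time approximation scheme on every class of graphs that excludes a fixed minor. The restriction applies to the attractive and repulsive edges together. The weights and the number of clusters are arbitrary. The proof rests on an approximate form of partial optimality. We sample a balanced separator together with a short list of labelings of its nodes. With constant probability, a given solution can be changed cheaply so that it agrees with a member of the list. The lists are local enough for a dynamic program with polynomially many states.

## 1. Introduction

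We study weighted correlation clustering (Bansal et al., 2004). An instance consists of a graph $G=(V,E)$ and non-negative weights $w^0,w^1$ on its edges. A clustering pays $w^0_e$ for each edge $e$ inside a cluster and $w^1_e$ for each edge $e$ between clusters. The task is to minimize the total payment.

Lange, Karrenbauer & Andres (2018) approach the problem by partial optimality, that is, by fixing variables without losing all optimal solutions. Applied recursively, their conditions solve every instance without a $K_4$ minor. Unless P = NP, no such exact result holds once the excluded minor is $K_5$, because planar instances are NP-hard. We show that an arbitrarily small loss suffices for every excluded minor.

**Theorem 1.** *For every fixed $h$, there is a randomized algorithm with the following property. Given a $K_h$-minor-free graph on $n$ nodes, non-negative rational weights $w^0,w^1$ and $\varepsilon\in(0,1]$, it returns a clustering whose weight is at most $1+\varepsilon$ times the minimum, with probability at least $1/2$. Its running time is $n^{O_h(1/\varepsilon)}$ times a polynomial in the input size.*

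Repetition increases the probability of success. To our knowledge, the best published polynomial-time guarantee in this generality is a constant factor depending on $h$ (Demaine et al., 2006).

The proof has three parts. Firstly, we construct separators from shortest paths in a *directed* metric that accounts for repulsive edges. A solution is made predictable along these paths by local modifications, which we call patches.

Secondly, we re-weight the edges to obtain a distribution over separators under which the patches are cheap in expectation, for every solution within a given cost bound.

Thirdly, we apply some patches at random in advance. These hide most overlaps among the other patches. As a result, old separators can be forgotten during the recursion, which makes the running time polynomial instead of quasi-polynomial.

## 2. Related Work

On general graphs, weighted correlation clustering is APX-hard and has an $O(\log n)$-approximation (Charikar et al., 2005; Demaine et al., 2006). Demaine et al. also give an $O(r^3)$-approximation for graphs without a $K_{r,r}$ minor. The planar problem is NP-hard (Bachrach et al., 2013). Klein et al. (2015) obtain an approximation scheme for it by passing to the planar dual. Exact partial optimality conditions are studied by Alush & Goldberger (2012) and Lange et al. (2018; 2019).

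Our methods are closest to those for embedding minor-free metrics into graphs of small treewidth (Cohen-Addad et al., 2023). Le (2026) achieves treewidth $O(\log n/\varepsilon)$ by combining hitting sets for balls with separators that consist of a few apices and $O(\sqrt s)$ root paths of a forest with $s$ roots. We adopt this combination. The embeddings themselves do not directly handle repulsive edges, since rerouting an edge along a path need not keep its ends in different clusters.

Section 4 adapts known arguments, and we include proofs because we need particular variants. The separators follow Marx & Pilipczuk (2015) and Dujmović et al. (2017). Linear-size hitting sets for undirected balls are due to Bousquet et al. (2021). For directed balls we use the method of Pyrga & Ray (2008) and the VC-dimension bound of Le & Wulff-Nilsen (2024).

Patching a solution to fit a dynamic program is an idea of Arora (1998). Exchanging lengths for capacities goes back to Räcke (2008), and we implement it by the method of Garg & Könemann (2007). The sampling argument in Section 5.5 is in the spirit of Clarkson & Shor (1989).

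## 3. Problem Formulations

Throughout, $h$ is fixed and $G$ has no $K_h$ minor. Constants in $O(\cdot)$ and degrees of polynomials depend only on $h$. We fix an integer $d\ge1$ such that every simple $K_h$-minor-free graph on $N$ nodes has at most $dN$ edges (Mader, 1967). Such graphs are $2d$-degenerate, and hence colorable with $q=2d+1$ colors.

### 3.1. Disagreements

Put $w_e=|w^1_e-w^0_e|$ and delete the edges with $w_e=0$. An edge is *attractive* if $w^1_e>w^0_e$ and *repulsive* otherwise. The *disagreements* of a clustering are the attractive edges between clusters and the repulsive edges inside clusters. Let OPT be their minimum total weight.

The original objective exceeds the weight of the disagreements by the non-negative constant $\sum_e\min\{w^0_e,w^1_e\}$. It therefore suffices to approximate OPT. We may assume that $G$ is connected. We may also allow disconnected clusters, since splitting them into components changes no disagreement.

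We compute a *reference clustering* $\Pi_0$ by the algorithm of Demaine et al. (2006), which applies because $G$ has no $K_{h,h}$ minor. Its set $D_0$ of disagreements has weight $\rho=O(\mathrm{OPT})$. We assume $\rho>0$, as otherwise $\Pi_0$ is optimal.

### 3.2. Labeling Formulation

**Definition 1.** Let $\Sigma=\{\bot,1,\dots,q\}$. A *labeling* is a map $y\colon V\to\Sigma$. Its cost on an edge $e=pp'$ is

$$f_e(y)=\begin{cases} w_e\,[e\in D_0] & \text{if } y(p)=y(p')=\bot,\\ w_e\,[y(p)\ne y(p')] & \text{otherwise, if } e \text{ is attractive},\\ w_e\,[y(p)=y(p')] & \text{otherwise, if } e \text{ is repulsive.}\end{cases}$$

Here $[\cdot]$ is the indicator of a condition. We write $f(y)=\sum_e f_e(y)$.

**Lemma 1.** *Every labeling $y$ defines a clustering whose disagreements weigh $f(y)$. Moreover, $\min_y f(y)=\mathrm{OPT}$.*

*Proof.* Form one cluster for each label $1,\dots,q$, and partition the nodes labeled $\bot$ according to $\Pi_0$. Conversely, contract the connected clusters of an optimal clustering and color the resulting minor properly with $q$ colors. ∎

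For $C\subseteq V$, let $N(C)$ be the set of neighbors of $C$ outside $C$, and let $E_C$ be the set of edges with at least one end in $C$. The attractive edges in $E_C$ form $E_C^+$. Put

$$G_C=(C\cup N(C),E_C),\qquad f_C=\sum_{e\in E_C}f_e,\qquad \rho_C=w(D_0\cap E_C).$$

**Lemma 2.** *Let $A'\subseteq V(G_C)$ and $\alpha\colon A'\to\Sigma$. In polynomial time, one can extend $\alpha$ to a labeling $z_\alpha$ of $G_C$ such that $f_C(z_\alpha)\le4f_C(y)+\rho_C$ for every extension $y$ of $\alpha$.*

*Proof.* Take variables $\xi_c(p)\ge0$ for $c=1,\dots,q$, with $\sum_c\xi_c(p)\le1$ for all $p$ and $\xi_c(p)=[\alpha(p)=c]$ for $p\in A'$. By linear programming, minimize

$$\sum_{pp'\in E_C^+}w_{pp'}\sum_c|\xi_c(p)-\xi_c(p')|+\sum_{pp'\in E_C\setminus E_C^+}w_{pp'}\sum_c\max\{0,\xi_c(p)+\xi_c(p')-1\}.$$

The minimum is at most $2f_C(y)$. Draw $\theta$ uniformly from $[1/2,1)$. Label $p$ by $c$ if $\xi_c(p)>\theta$, and by $\bot$ if there is no such $c$.

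The ends of an edge $pp'$ get different labels with probability at most $2\sum_c|\xi_c(p)-\xi_c(p')|$. They both get label $c$ with probability at most $\max\{0,\xi_c(p)+\xi_c(p')-1\}$. Edges with both ends labeled $\bot$ cost at most $\rho_C$ in total. Thus the best of the polynomially many distinct outcomes satisfies the claim. ∎

## 4. Separators and Nets

### 4.1. Known Results

We use the following four facts.

**(F1)** An $N$-node graph that excludes a fixed minor has a tree decomposition of width $O(\sqrt N)$, computable in polynomial time (Alon et al., 1990).

**(F2)** If a family of subtrees of a tree has at most $m$ pairwise disjoint members, then some $m$ or fewer nodes meet all members (Gyárfás & Lehel, 1970).

**(F3)** Consider a finite set system of VC-dimension less than $h$, a measure on its ground set, and $\delta>0$. Some set, of size bounded in terms of $h$ and $\delta$, meets every member that has more than a $\delta$ fraction of the total measure (Haussler & Welzl, 1987).

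**(F4)** There is $\kappa=\kappa(h)$ for which the following tree decomposition of $G$, including the drawings, can be computed in polynomial time (Robertson & Seymour, 2003; Demaine et al., 2005; Grohe et al., 2013). Adjacent bags share at most $\kappa$ nodes. The *torso* of a bag is the graph it induces, with each intersection with an adjacent bag turned into a clique. After deleting at most $\kappa$ *apices*, each torso is the union of a graph $\Gamma_0$ and at most $\kappa$ pairwise node-disjoint graphs called *vortices*, where:

- $\Gamma_0$ is drawn in a surface of Euler genus at most $\kappa$.
- Each vortex has its own disc in the surface. The interiors of these discs avoid $\Gamma_0$ and each other.
- The nodes $b_1,\dots,b_r$ that a vortex shares with $\Gamma_0$ lie in this order on the boundary of its disc.
- The vortex has a path decomposition $(T_1,\dots,T_r)$ with $b_i\in T_i$ and $|T_i|\le\kappa$.

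### 4.2. Root Path Separators

In a rooted forest, a *root path* joins a node to the root of its tree.

**Lemma 3.** *Let $\Gamma$ be drawn in a surface of Euler genus at most $\kappa$, and let $F$ be a rooted spanning forest with $s\ge1$ roots. In polynomial time, one can find a tree decomposition of $\Gamma$ whose bags are unions of $O(\sqrt s)$ root paths.*

*Proof.* We add edges, and insert into each face a new node that becomes a leaf of $F$. Thus we may assume that $\Gamma$ is a loopless multigraph that triangulates a surface of Euler genus $g\le\kappa$. Let $D$ be its dual graph without the edges dual to $F$.

The graph $D$ is connected, because the boundary of any non-empty proper set of faces contains a cycle. By Euler's formula, $|E(D)|-|V(D)|+1=s+g-1$. Repeatedly deleting leaves and suppressing nodes of degree two therefore leaves $O(s)$ nodes. The remaining graph has bounded genus, so (F1) yields a tree decomposition of $D$ of width $O(\sqrt s)$.

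For a node $v$, consider the faces incident to the subtree of $F$ below and including $v$. A closed walk around this subtree visits all these faces. It crosses no edge of $F$ except the parent edge of $v$, if there is one, and it crosses that edge once. Hence these faces induce a connected subgraph of $D$.

In each bag, replace every face by the root paths of its three corners. By the previous paragraph, the bags containing $v$ form a subtree. Every edge lies on a face, and thus in a bag. ∎

**Lemma 4.** *Let $\mathcal F$ be a family of non-empty connected node sets of $G$, at most $m=O(1)$ of which are pairwise disjoint. Suppose one can test in polynomial time whether a node set contains a member of $\mathcal F$. Then one can find a set $A$ of $O(1)$ nodes with the following property. For every rooted forest $F$ in $G-A$ with at most $s$ roots, one can find $O(\sqrt s)$ root paths that together meet every member of $\mathcal F$ contained in $V(F)$. Both computations take polynomial time.*

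*Proof.* By (F2), at most $m$ bags of the decomposition (F4) meet all members of $\mathcal F$. We find them by enumeration. Let $A$ be the union of their apex sets.

Fix $F$ and one of these bags $T$, with torso $\Gamma$. Put $T'=T\cap V(F)$. The neighborhood of each component of $G-T$ is a clique of $\Gamma$ with at most $\kappa$ nodes. Give each node of $T'$ its nearest proper $F$-ancestor in $T'$ as its parent. This defines a forest in $\Gamma[T']$ with at most $\kappa s$ roots.

Take the subgraph of $\Gamma_0$ induced by its nodes in $T'$ and all nodes $b_i$ of all vortices. In each disc, add the edges $b_ib_{i+1}$ and a new root whose children are the $b_i$. All other nodes keep their parents, which is possible because all their edges in $\Gamma[T']$ lie in $\Gamma_0$.

Apply Lemma 3 to this graph and forest. Whenever a bag contains $b_i$, add $T_i$ to it. Then intersect all bags with $T'$. The result is a tree decomposition of $\Gamma[T']$: a vortex node occurs in $T_i$ for an interval of indices $i$, and the corresponding $b_i$ form a path. Each root path used in Lemma 3 contains at most one $b_i$. Hence each resulting bag is covered by $O(\sqrt s)$ root paths of $F$.

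If a connected set $S\subseteq V(F)$ meets $T$, then $S\cap T$ is connected in $\Gamma[T']$. So the new bags that meet $S$ form a subtree. If two such sets intersect, then their union is connected. Their intersections with $T$ then overlap or are adjacent in $\Gamma$, so their subtrees intersect. By (F2), at most $m$ new bags meet all members of $\mathcal F$ that lie in $V(F)$ and meet $T$.

Thus at most $m^2$ new bags suffice altogether, and we find them by enumeration. ∎

### 4.3. Nets for Directed Balls

Let $H$ be a $K_h$-minor-free graph in which each edge has a positive length in each of its two directions. We write $\operatorname{dist}(p,v)$ for the distance from $p$ to $v$. A *ball* is a set $B(v,r)=\{p\mid\operatorname{dist}(p,v)<r\}$.

**Lemma 5.** *Given node masses $\mu\ge0$ of total $M$ and a number $s\ge1$, one can find in polynomial time a set of $O(s)$ nodes that meets every ball of mass greater than $M/s$.*

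*Proof.* We first show that balls have VC-dimension less than $h$. Suppose $h$ nodes, called sites, are shattered. Assign each reachable node $p$ to the site $z$ that minimizes $\operatorname{dist}(z,p)$, breaking ties by a fixed order. The resulting cells are connected and contain their sites. If $B(v,r)$ contains exactly the sites $z$ and $z'$, then shortest paths from $z$ and $z'$ to $v$ stay in these two cells. So all cells are pairwise adjacent, which gives a $K_h$ minor.

Put $\delta=1/(4d)$. Scan the balls of mass greater than $M/s$ in order of non-decreasing mass. Select a ball $B$ if $\mu(B\cap B_i)\le\delta\mu(B_i)$ for every previously selected $B_i$. For each selected $B_i$, apply (F3) to $\mu$ restricted to $B_i$, finding the constant-size set by enumeration. The union of these sets meets every scanned ball. It remains to count the selected balls $B_i=B(v_i,r_i)$.

Put $g_i(p)=r_i-\operatorname{dist}(p,v_i)$. Assign each $p\in\bigcup_iB_i$ to the least index that maximizes $g_i(p)$. No selected ball contains another, so $v_i$ is assigned to $i$. If $p'$ lies on a shortest path from $p$ to $v_i$, then

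$$g_j(p')-g_i(p')\le g_j(p)-g_i(p)\quad\text{for all } j. \tag{1}$$

Hence the cells are connected, and their adjacency graph $Q$ is a minor of $H$.

By (1), a shortest path from $p\in B_i$ to $v_i$ visits only cells $j$ with $p\in B_j$. Thus the set $\{i\mid p\in B_i\}$ is connected in $Q$, and it spans at least one edge fewer than it has elements. Summing over $p$ and using that $Q$ is $2d$-degenerate, we get

$$\sum_i\mu(B_i)-M\le\sum_{ij\in E(Q)}\mu(B_i\cap B_j)\le\delta\sum_{ij\in E(Q)}\min\{\mu(B_i),\mu(B_j)\}\le\frac12\sum_i\mu(B_i).$$

So at most $2s$ balls are selected. ∎

## 5. Approximate Partial Optimality

### 5.1. Splittings

Let $k\ge1$ be an integer that controls the precision.

**Definition 2.** A *region* is a non-empty connected set $C\subseteq V$, together with a family $\mathcal B$ of at most $k^2$ disjoint paths in $G-C$ that cover $N(C)$, and weights $W\colon\mathcal B\to[1,k]$.

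**Definition 3.** A *splitting* of a region, with constant $\gamma$, consists of a family $\mathcal P$ of disjoint paths in $G[C]$ with node set $X$, weights $\omega\colon\mathcal P\to[1,\infty)$, and a list $\mathcal S\subseteq\Sigma^X$, such that:

- **(S1)** Every component of $G[C\setminus X]$ has at most $|C|/2$ nodes, and the paths of $\mathcal B$ adjacent to it weigh at most $W(\mathcal B)/16+16d^2k$.
- **(S2)** $\omega(\mathcal P)\le\gamma k$.
- **(S3)** For every $\mathcal Q\subseteq\mathcal P$ and every integer $i\ge0$, the members of $\mathcal S$ have at most $2^{\gamma(8^i\omega(\mathcal Q)+(5/6)^ik)}$ distinct restrictions to the nodes of $\mathcal Q$.

In particular, $|\mathcal S|=2^{O(k)}$. The rest of this section proves the following statement.

**Theorem 2.** *There are a constant $\gamma=\gamma(h)$ and a randomized algorithm with the following properties. Given a region and a number $\Lambda>0$, it runs in time $2^{O(k)}$ times a polynomial and either fails or returns a splitting. Fix any labeling $y$ with $f_C(y)+\rho_C\le\Lambda$. With probability at least $1/2$, the algorithm returns a splitting for which some labeling $y'$ satisfies*

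$$y'=y\text{ outside }C,\qquad y'|_X\in\mathcal S,\qquad f_C(y')\le f_C(y)+\gamma\Lambda/k. \tag{2}$$

We say that such a splitting *fits* $y$. The algorithm fails if $\rho_C>\Lambda$, so we assume $\rho_C\le\Lambda$ from now on. Let $\mathcal F$ be the family of connected subsets of $C$ that violate one of the two bounds in (S1).

**Lemma 6.** *At most $16d$ members of $\mathcal F$ are pairwise disjoint.*

*Proof.* Among disjoint members, at most one has more than $|C|/2$ nodes. Suppose $m=16d$ disjoint members violate the second bound. Call a path of $\mathcal B$ exceptional if it is adjacent to more than $d$ of them, and let $b$ be the number of such paths. Contracting these paths and the members gives $(d+1)b\le d(b+m)$. Hence $b\le16d^2$, and the exceptional paths weigh at most $16d^2k$.

By averaging, one of the $m$ members is adjacent to non-exceptional paths of weight at most $dW(\mathcal B)/m=W(\mathcal B)/16$. This member satisfies the second bound, a contradiction. ∎

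A node set contains a member of $\mathcal F$ exactly if some component of its intersection with $C$ is a member. So Lemma 4 applies and provides a set $A$. Put $A'=A\cap V(G_C)$ and $H=G_C-A'$. For each of the $O(1)$ maps $\alpha\colon A'\to\Sigma$, compute $z_\alpha$ by Lemma 2.

### 5.2. Frames

Let $x\colon E_C^+\to\mathbb R_{>0}$ satisfy $\sum_ew_ex_e\le\Lambda$. One may think of $x_e$ as the probability that the ends of $e$ have different labels. The objects constructed from $x$ in Sections 5.2 and 5.3 form its *frame*. They can be computed in polynomial time.

**Lengths.** Let $\eta(p)$ be the minimum of $1$ and the $x$-distance from $p$ to $A'$ along attractive edges of $G_C$. If $\eta(p)<1$, fix a shortest such path $Q_p$, ending in $a(p)\in A'$.

For an edge $pp'$ of $H$, let the arc from $p'$ to $p$ have length

$$\operatorname{len}(p',p)=\begin{cases}x_{pp'}&\text{if } pp' \text{ is attractive},\\ \eta(p)&\text{if } pp' \text{ is repulsive.}\end{cases}$$

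All lengths are positive, and every arc satisfies

$$\eta(p)\le\eta(p')+\operatorname{len}(p',p). \tag{3}$$

From now on, distances refer to these arcs.

**Masses.** For $e\in E_C$, put

$$m_e=w_ex_e+w_e[e\in D_0]+\sum_{\alpha\,:\,f_C(z_\alpha)\le4\Lambda}f_e(z_\alpha),$$

where the first term is omitted for repulsive edges. For $p\in V(H)$, let $\mu(p)$ be the sum of $m_e$ over the edges of $E_C$ at $p$. The total mass is $O(\Lambda)$.

**Paths.** Let $R$ consist of $N(C)\setminus A$, the set given by Lemma 5 for $s=k^2$, and one node from each component of $G[C\setminus A]$ that contains a member of $\mathcal F$. Put $\psi(v)=\min_{r\in R}\operatorname{dist}(r,v)$. Take a shortest-path forest rooted at $R$ on the nodes with $\psi<\infty$. Let $P_v$ be the root path of $v$, directed away from its root.

Extend this forest by the components of $P-A$ for all $P\in\mathcal B$, rooting each component at one end. The trees formerly rooted in $N(C)$ now hang from these components. The extended forest has $O(k^2)$ roots and contains every member of $\mathcal F$ that avoids $A$. By Lemma 4, there is a set $Y\subseteq C\setminus A$ of size $O(k)$ such that

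$$X=C\cap\Big(A\cup\bigcup_{v\in Y}V(P_v)\Big)$$

meets all members of $\mathcal F$. This is (S1).

Order $Y$ arbitrarily. For each $v\in Y$, the nodes of $P_v$ in $C$ that lie on no earlier path form a subpath, which we say *belongs to* $v$. Let $\mathcal P$ consist of the non-empty such subpaths and the single nodes of $A\cap C$.

**Levels.** For $v\in Y$ and $p\in V(H)$, put $\varphi_v(p)=\psi(v)-\operatorname{dist}(p,v)$. Then $\varphi_v=\psi$ on $P_v$, and every arc satisfies

$$\varphi_v(p)\le\varphi_v(p')+\operatorname{len}(p',p). \tag{4}$$

The ball $B_v=\{p\mid\varphi_v(p)>0\}$ avoids $R$. Therefore

$$B_v\subseteq C\setminus A,\qquad\mu(B_v)=O(\Lambda/k^2). \tag{5}$$

For $t>0$, define subsets of $B_v$ by

$$U_v(t)=\{p\mid\varphi_v(p)>t\},\qquad I_v(t)=\{p\mid\varphi_v(p)-\eta(p)>t\}.$$

The *rim* $K_v(t)$ consists of the attractive edges of $H$ that leave $U_v(t)$ or leave $I_v(t)$, and the attractive edges between $A'$ and $U_v(t)\setminus I_v(t)$.

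Let $j^*\ge1$ be the least integer such that no arc is shorter than $2^{-j^*}$. For $0\le j\le j^*+2$, choose $t_{vj}\in[2^{-j-1},2^{-j})$ so that the rim has minimum weight. We call this weight the *price* $\pi_{vj}$.

**Lemma 7.** *For every $v\in Y$, we have $\sum_j2^{-j}\pi_{vj}\le6\mu(B_v)$.*

*Proof.* Across an attractive edge $e$ of $H$, each of $\varphi_v$ and $\eta$ changes by at most $x_e$. So $e$ lies in $K_v(t)$ for a set of $t$ of measure at most $3x_e$. For an attractive edge $e$ between $A'$ and $p$, the measure is at most $\eta(p)\le x_e$. Every rim edge has an end in $B_v$. Thus

$$\sum_j2^{-j-1}\pi_{vj}\le\int_0^1w(K_v(t))\,dt\le3\mu(B_v).\qquad∎$$

### 5.3. Patches

For a set $J$ of pairs $(v,j)$, let $U(J)$ and $I(J)$ be the unions of the corresponding sets $U_v(t_{vj})$ and $I_v(t_{vj})$.

**Definition 4.** Let $y$ be a labeling and $\alpha=y|_{A'}$. The *patched labeling* $y^J$ equals $z_\alpha$ on $I(J)$, equals $\bot$ on $U(J)\setminus I(J)$, and equals $y$ elsewhere.

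By (5), patching changes no label outside $C\setminus A$.

**Lemma 8.** *If $f_C(y)+\rho_C\le\Lambda$, then*

$$f_C(y^J)\le f_C(y)+\sum_{(v,j)\in J}\pi_{vj}+\sum_{v\in Y}\mu(B_v).$$

*Proof.* Write $U=U(J)$ and $I=I(J)$. By Lemma 2, $f_C(z_\alpha)\le4\Lambda$, so $f_e(z_\alpha)\le m_e$ for all $e\in E_C$. Only edges with an end in $U$ can change their cost. Let $e$ be such an edge. If both ends lie in $I\cup A'$, its new cost is $f_e(z_\alpha)\le m_e$. Assume they do not.

Suppose $e=pp'$ is repulsive. If $p\in I_v(t)$ and $p'\notin A'$, then (4) gives $\varphi_v(p')\ge\varphi_v(p)-\eta(p)>t$, so $p'\in U_v(t)$. It follows that $e$ has an end in $U\setminus I$. That end is labeled $\bot$, so the new cost is at most $w_e[e\in D_0]\le m_e$.

Suppose $e$ is attractive. If both ends lie in $U\setminus I$, the same bound holds. Otherwise, $e$ joins $A'$ to $U\setminus I$, or it is an edge of $H$ that leaves $U$ or $I$. In each case, it lies in the rim of some pair in $J$.

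The claim follows by summation, since $U\subseteq\bigcup_vB_v$. ∎

Next we describe the labels that patching leaves on $X$. Let $\alpha\colon A'\to\Sigma$ and $\beta\colon Y\to\Sigma$. Each node $p$ of $P_v$ with $\psi(p)<1$ receives a *predicted label* and a set of *witness edges*:

- The root has predicted label $\beta(v)$ and no witnesses.
- If $p$ is entered by an attractive edge, it inherits the predicted label of its predecessor. That edge is its witness.
- If $p$ is entered by a repulsive edge, then $\eta(p)\le\psi(p)<1$. Its predicted label is $\alpha(a(p))$, and its witnesses are the edges of $Q_p$.

For $J\supseteq Y\times\{0\}$, define the *pattern* $\sigma(\alpha,\beta,J)\in\Sigma^X$ as follows. On $A\cap C$, it equals $\alpha$. On the subpath that belongs to $v$, it equals $z_\alpha$ in $I(J)$, equals $\bot$ in $U(J)\setminus I(J)$, and equals the predicted label elsewhere. This is well defined because $U_v(t_{v0})$ contains all nodes of $P_v$ with $\psi\ge1$.

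For $1\le j\le j^*$, let $M_{vj}$ be the set of witnesses of the nodes of $P_v$ with $\psi<2^{1-j}$. The witnesses of a node have total $x$-length equal to the length of its entering arc. Hence $x(M_{vj})\le2^{1-j}$. Define the *load* $\ell\in\mathbb R_{\ge0}^{E_C^+}$ of the frame by

$$\ell_e=\sum_{(v,j)\,:\,e\in M_{vj}}\lambda_{vj},\qquad\lambda_{vj}=\frac{k\,\pi_{vj}}{\Lambda}+\frac{(3/2)^j}{k}.$$

By Lemma 7, (5) and $|Y|=O(k)$, there is a constant $\gamma_1$ such that

$$\ell^\top x\le\sum_{v\in Y}\Big(\frac{12k\,\mu(B_v)}{\Lambda}+\frac6k\Big)\le\gamma_1. \tag{6}$$

For a labeling $y$, let $\hat y\in\{0,1\}^{E_C^+}$ indicate the attractive edges whose ends have different labels. Note that $\sum_ew_e\hat y_e\le f_C(y)$.

**Lemma 9.** *For every labeling $y$, there are $\alpha$, $\beta$ and $J_1\subseteq Y\times\{1,\dots,j^*\}$ such that $\sum_{(v,j)\in J_1}\lambda_{vj}\le\ell^\top\hat y$, and $y^J|_X=\sigma(\alpha,\beta,J)$ for every $J\supseteq J_1\cup(Y\times\{0\})$.*

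*Proof.* Let $\alpha=y|_{A'}$, and let $\beta(v)$ be the label of the root of $P_v$. On $P_v$, find the first node $p$ with $\psi(p)<1$ that has a witness $e$ with $\hat y_e=1$. If it exists, add to $J_1$ the pair $(v,j)$ with $2^{-j}\le\psi(p)<2^{1-j}$. Since $e\in M_{vj}$, the stated inequality holds.

As $t_{vj}<\psi(p)$, the node $p$ and all later nodes of $P_v$ lie in $U(J)$. On all earlier nodes, the predicted labels agree with $y$. If $p$ does not exist, they agree with $y$ on all nodes with $\psi<1$. ∎

### 5.4. Re-weighting

Inequality (6) concerns the vector $x$, whereas Lemma 9 concerns the unknown vector $\hat y$. We close this gap by packing frames.

**Lemma 10.** *In polynomial time, one can compute a distribution over frames such that $\mathbb E[\ell_e]\le3\gamma_1w_e/\Lambda$ for all $e\in E_C^+$.*

*Proof.* Let $m=|E_C^+|$. If $m=0$, or if we encounter a frame with $\ell=0$, that single frame suffices. Otherwise, start with $g_e=1$ for all $e$ and repeat the following steps.

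1. Compute the frame for $x_e=\Lambda g_e/(w_e\sum_{e'}g_{e'})$.
2. Put $a_e=\Lambda\ell_e/(\gamma_1w_e)$, and give the frame the multiplicity $\tau=1/\max_ea_e$.
3. Replace each $g_e$ by $g_e(1+\tau a_e)$.

Stop once the sum $T$ of the multiplicities is at least $1+\lceil\ln m\rceil$.

By (6), $\sum_eg_ea_e\le\sum_eg_e$, so a round multiplies $\sum_eg_e$ by at most $1+\tau$. Since $1+z\ge2^z$ on $[0,1]$, at the end we have

$$2^{\sum\tau a_e}\le g_e\le m\exp(T)\le\exp(2T),$$

where the sum is over all rounds. Hence $\sum\tau a_e\le3T$. We choose each frame with probability $\tau/T$.

Every round doubles some $g_e$, and $\sum_eg_e=O(m^2)$ before the last round. So there are $O(m\log(2m))$ rounds. The same bound keeps $j^*$, and thus the encoding length of all numbers, polynomial. ∎

### 5.5. Hiding Overlaps

The patches for one path may overwrite parts of many other paths. To establish (S3), we must limit this dependence.

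Fix a frame. Form a random set $J_0$ by including each pair $(v,j)$ with $0\le j\le j^*+2$ independently with probability $2^{-j}$. In particular, $J_0\supseteq Y\times\{0\}$. For $1\le j\le j^*$, call $(v,j)$ *relevant* to $P\in\mathcal P$ if

$$U_v(t_{vj})\cap V(P)\not\subseteq U(J_0)\quad\text{or}\quad I_v(t_{vj})\cap V(P)\not\subseteq I(J_0).$$

Let $r_j(P)$ be the number of $v\in Y$ for which $(v,j)$ is relevant to $P$.

**Lemma 11.** *For all $P$ and $j$, we have $\mathbb E[r_j(P)]\le160\cdot4^j$.*

*Proof.* No pair is relevant to a node of $A$. So let $P$ belong to $v_0\in Y$. Its nodes with $\psi\ge2$ lie in $I(J_0)$, because $(v_0,0)\in J_0$. We may ignore them.

Along $P$, the function $\psi$ is increasing, and $\psi-\eta$ is non-decreasing by (3). On the remaining nodes, their sum takes values in $[-1,4)$. Divide these nodes into at most $5\cdot2^{j+2}$ segments, on each of which the sum varies by less than $2^{-j-2}$.

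Let $p'$ precede $p$ in a segment $S$. For every $v\in Y$, (4) gives $\varphi_v(p')\ge\varphi_v(p)-(\psi(p)-\psi(p'))$. Both $\psi$ and $\psi-\eta$ vary by less than $2^{-j-2}$ on $S$, so

$$\varphi_v(p')\ge\varphi_v(p)-2^{-j-2},\qquad(\varphi_v-\eta)(p')\ge(\varphi_v-\eta)(p)-2^{-j-2}.$$

Moreover, $t_{vj}-t_{v,j+2}>2^{-j-2}$. Thus, if $U_v(t_{vj})$ contains $p\in S$, then $U_v(t_{v,j+2})$ contains $p$ and all earlier nodes of $S$. The same holds for $I_v$.

Sort the nodes $v$ for which $U_v(t_{vj})$ meets $S$ by the last node of this intersection, latest first. Once this order reaches some $v$ with $(v,j+2)\in J_0$, its intersection and all subsequent ones lie in $U(J_0)$. The expected number of nodes before this happens is at most $2^{j+2}$. The same argument applies to $I_v$. Summing over the segments gives $2\cdot5\cdot2^{j+2}\cdot2^{j+2}=160\cdot4^j$. ∎

*Proof of Theorem 2.* Draw a frame by Lemma 10, and then draw $J_0$. Put

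$$\omega(P)=1+\sum_{j=1}^{j^*}8^{-j}r_j(P).$$

By Lemma 11, $\mathbb E[\omega(\mathcal P)]\le\gamma_2k$ for a constant $\gamma_2$. The algorithm fails if $\omega(\mathcal P)>6\gamma_2k$. This happens with probability at most $1/6$, and otherwise (S2) holds.

Let $\mathcal S$ consist of the patterns $\sigma(\alpha,\beta,J_0\cup J_1)$, for all $\alpha$, all $\beta$, and all $J_1\subseteq Y\times\{1,\dots,j^*\}$ with

$$\sum_{(v,j)\in J_1}(3/2)^j\le18\gamma_1k. \tag{7}$$

We verify (S3) for non-empty $\mathcal Q$. The restriction of a pattern to $\mathcal Q$ is determined by three pieces of data:

1. The map $\alpha$, and the values $\beta(v)$ for the paths in $\mathcal Q$. There are $2^{O(|\mathcal Q|)}$ choices, and $|\mathcal Q|\le\omega(\mathcal Q)$.
2. The pairs in $J_1$ with $j\le i$ that are relevant to a path in $\mathcal Q$. There are at most $2^{8^i\omega(\mathcal Q)}$ choices.
3. The pairs in $J_1$ with $j>i$.

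For any $\theta>0$, (7) bounds the number of choices in item 3 by

$$\exp(18\gamma_1k\theta)\prod_{j>i}\big(1+\exp(-\theta(3/2)^j)\big)^{|Y|}\le\exp\Big(18\gamma_1k\theta+\frac{2|Y|}{\theta}\Big(\frac23\Big)^i\Big),$$

where we used $\exp(-z)\le1/z$. For $\theta=(4/5)^i$, this is $2^{O((5/6)^ik)}$. Thus (S3) holds. The case $i=0$ also shows that $\mathcal S$ can be enumerated in the stated time.

Now fix $y$ with $f_C(y)+\rho_C\le\Lambda$. By Lemma 10, $\mathbb E[\ell^\top\hat y]\le3\gamma_1$. By Lemma 7 and (5), the expected total price of $J_0$ is $O(\Lambda/k)$. By Markov's inequality, with probability at least $1/2$ the algorithm does not fail and both quantities are at most six times these bounds.

In this event, the set $J_1$ of Lemma 9 satisfies (7) and has total price at most $18\gamma_1\Lambda/k$. Put $y'=y^{J_0\cup J_1}$. Then $y'|_X\in\mathcal S$ by Lemma 9, and $f_C(y')\le f_C(y)+O(\Lambda/k)$ by Lemma 8 and (5). It remains to choose $\gamma$ larger than all the constants involved. ∎

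## 6. The Approximation Scheme

### 6.1. Boundary States

We apply Theorem 2 recursively. Choose $\delta=\Theta(\varepsilon)$ with $\delta\le1$ and $\delta\rho\le\varepsilon\,\mathrm{OPT}$. Put

$$L=\lfloor\log_2n\rfloor+1,\qquad\gamma'=256d^2+2\gamma,\qquad k=\lceil\max\{\gamma',\,7\gamma L/\delta\}\rceil.$$

A *history* of length $g$ is a sequence $V=C_0\supset C_1\supset\dots\supset C_g=C$ together with splittings $(\mathcal P_i,X_i,\omega_i,\mathcal S_i)$ of $C_{i-1}$, such that $C_i$ is a component of $G[C_{i-1}\setminus X_i]$.

The history determines the boundary of $C$. Let $\mathcal B$ consist of the paths of $\mathcal P_1,\dots,\mathcal P_g$ that are adjacent to $C$. They are disjoint and cover $N(C)$. Give such a path $P\in\mathcal P_i$ the weight

$$W(P)=\min\{k,\,8^{g-i}\omega_i(P)\}.$$

A *state* is a labeling of $N(C)$ whose restriction to each $X_i\cap N(C)$ extends to a member of $\mathcal S_i$.

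**Lemma 12.** *For every history, $W(\mathcal B)\le\gamma'k$. In particular, $(C,\mathcal B,W)$ is a region. It has $2^{O(k)}$ states.*

*Proof.* Initially, $\mathcal B$ is empty. Extending a history multiplies each old weight by at most $8$. By (S1), (S2) and induction, the new total weight is at most

$$8\,(\gamma'k/16+16d^2k)+\gamma k=\gamma'k.$$

Consequently $|\mathcal B|\le\gamma'k\le k^2$.

Let $\mathcal Q_i=\mathcal B\cap\mathcal P_i$, and let $N_i$ be the number of restrictions of $\mathcal S_i$ to $\mathcal Q_i$. If some path of $\mathcal Q_i$ has weight $k$, then $\log N_i\le\log|\mathcal S_i|=O(k)=O(W(\mathcal Q_i))$. Otherwise, (S3) with exponent $g-i$ gives

$$\log N_i=O\big(W(\mathcal Q_i)+(5/6)^{g-i}k\big).$$

The sum over $i$ is $O(k)$. ∎

### 6.2. Algorithm

Algorithm 1 returns a labeling of $C$ for each state. Every call uses fresh randomness. We start with $C=V$, the empty history, $\Lambda=2\rho$ and depth $0$.

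---

**Algorithm 1** Solve

**Input:** a set $C$ with its history, a number $\Lambda$, and a depth. Recursive calls increase the depth by one.

1. If the depth is $20L$, return the constant labeling $\bot$ for every state.
2. *Halve:* call Solve on $C$ with $\Lambda/2$.
3. *Retry:* call Solve on $C$ with $\Lambda$.
4. *Split:* run the algorithm of Theorem 2. If it returns a splitting, call Solve with $2\Lambda$ on every component of $G[C\setminus X]$, extending the history.
5. For each state, return the candidate that minimizes $f_C$. The candidates are the answers from steps 2 and 3 and, if step 4 gave a splitting, each $\sigma\in\mathcal S$ combined with the answers of the components for their induced states.

---

In step 5, a state of $C$ and a member of $\mathcal S$ do induce a state of every component $C'$, because $N(C')\subseteq N(C)\cup X$.

*Proof of Theorem 1.* Each node belongs to at most $3^i$ calls of depth $i$. So there are $O(n\,3^{20L})$ calls. By Theorem 2 and Lemma 12, each takes time $2^{O(k)}$ times a polynomial. Since $k=O(L/\varepsilon)$, the running time is as stated.

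To bound the cost, we follow a labeling through the recursion, ignoring the depth limit for now. Start with an optimal labeling $y$. At each followed call, we maintain that $y|_{N(C)}$ is a state and that $f_C(y)+\rho_C\le\Lambda$. This holds initially because $\mathrm{OPT}\le\rho$.

If $f_C(y)+\rho_C\le\Lambda/2$ and $\Lambda>\rho/n$, follow the call in step 2. Otherwise, we say the call is an *attempt*. Every attempt satisfies

$$\Lambda\le2f_C(y)+2\rho_C+\rho/n. \tag{8}$$

The attempt *succeeds* if step 4 returns a splitting that fits $y$. In that case, replace $y$ by the labeling $y'$ of (2) and follow all calls in step 4. The invariants are preserved since $\gamma\le k$. If the attempt does not succeed, follow the call in step 3.

When a call is reached, the labels on $C\cup N(C)$ depend only on the random choices of its ancestors. Hence each attempt succeeds with conditional probability at least $1/2$.

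**Depth.** Consider the chain of followed calls that contain a given node. By (S1), it has at most $L$ successful attempts. Along the chain, $\Lambda$ starts at $2\rho$, doubles at most $L$ times, and stays above $\rho/(2n)$. So it is halved at most $2L+2$ times.

If the chain has more than $16L$ attempts, then fewer than $L$ of the first $16L$ succeed. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-49L/8)\le1/(2n)$. Thus, with probability at least $1/2$, every chain has at most $18L+2\le20L$ calls, and no followed call reaches the depth limit. Assume this event.

**Cost.** Let $y_g$ be the labeling after all successful attempts whose history is shorter than $g$. There are at most $n$ successful attempts with a history of length $g$. Their sets $C$ are disjoint and pairwise non-adjacent, so their edge sets $E_C$ are disjoint. By (2) and (8),

$$f(y_{g+1})\le f(y_g)+\frac{\gamma}{k}\big(2f(y_g)+3\rho\big).$$

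As long as $f(y_g)\le2\rho$, the increase is at most $7\gamma\rho/k\le\delta\rho/L$. By induction,

$$f(y_L)\le\mathrm{OPT}+\delta\rho\le(1+\varepsilon)\,\mathrm{OPT}.$$

**Output.** After a successful attempt, the labels on its set $X$ never change again. So $y_L|_X$ is among the patterns tried in step 5. Once the labels on $N(C)\cup X$ are fixed, $f_C$ is a constant plus the sum of the costs $f_{C'}$ of the components.

By induction from the deepest calls, each followed call returns, for the state $y_L|_{N(C)}$, a labeling of cost at most $f_C(y_L)$. For the initial call, Lemma 1 turns this labeling into the required clustering. ∎

### 6.3. Consequences

**Corollary 1.** *Minimum multicut with non-negative edge capacities has a randomized polynomial-time approximation scheme on instances in which the union of the supply graph and the demand graph excludes a fixed minor.*

*Proof.* Let $w^1$ be the capacity on supply edges and zero elsewhere. Let $w^0$ exceed twice the total capacity on demand edges, and be zero elsewhere. Every $(1+\varepsilon)$-approximate clustering with $\varepsilon\le1$ separates all demand pairs. Its weight is the capacity of the edges it cuts. ∎

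**Corollary 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, weighted correlation clustering has a randomized polynomial-time approximation scheme on a minor-closed class if and only if the class does not contain all graphs.*

*Proof.* Every proper minor-closed class excludes some $K_h$, so Theorem 1 applies. On the class of all graphs, the problem is APX-hard (Demaine et al., 2006). ∎

## 7. Conclusion

We have shown that weighted correlation clustering can be approximated arbitrarily well in randomized polynomial time on every proper minor-closed class. The main step restricts an entire separator to a short list of labelings, at a small and controlled cost.

The result is theoretical. The exponent grows with $1/\varepsilon$ and involves the constants of the graph minor structure theorem. The algorithm also produces no dual certificate. We leave open whether it can be derandomized, and whether the exponent can be made independent of $\varepsilon$ on all proper minor-closed classes.

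## References

Alon, N., Seymour, P., and Thomas, R. A separator theorem for graphs with an excluded minor and its applications. In *STOC*, 1990.

Alush, A. and Goldberger, J. Ensemble segmentation using efficient integer linear programming. *TPAMI*, 34(10), 2012.

Arora, S. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5), 1998.

Bachrach, Y., Kohli, P., Kolmogorov, V., and Zadimoghaddam, M. Optimal coalition structure generation in cooperative graph games. In *AAAI*, 2013.

Bansal, N., Blum, A., and Chawla, S. Correlation clustering. *Machine Learning*, 56, 2004.

Bousquet, N., Cames van Batenburg, W., Esperet, L., Joret, G., Lochet, W., Muller, C., and Pirot, F. Packing and covering balls in graphs excluding a minor. *Combinatorica*, 41, 2021.

Charikar, M., Guruswami, V., and Wirth, A. Clustering with qualitative information. *Journal of Computer and System Sciences*, 71(3), 2005.

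Clarkson, K. L. and Shor, P. W. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

Cohen-Addad, V., Le, H., Pilipczuk, M., and Pilipczuk, M. Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. In *FOCS*, 2023.

Demaine, E. D., Hajiaghayi, M., and Kawarabayashi, K. Algorithmic graph minor theory: Decomposition, approximation, and coloring. In *FOCS*, 2005.

Demaine, E. D., Emanuel, D., Fiat, A., and Immorlica, N. Correlation clustering in general weighted graphs. *Theoretical Computer Science*, 361, 2006.

Dujmović, V., Morin, P., and Wood, D. R. Layered separators in minor-closed graph classes with applications. *Journal of Combinatorial Theory, Series B*, 127, 2017.

Garg, N. and Könemann, J. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37(2), 2007.

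Grohe, M., Kawarabayashi, K., and Reed, B. A simple algorithm for the graph minor decomposition: Logic meets structural graph theory. In *SODA*, 2013.

Gyárfás, A. and Lehel, J. A Helly-type problem in trees. In *Combinatorial Theory and Its Applications II*. North-Holland, 1970.

Haussler, D. and Welzl, E. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

Klein, P. N., Mathieu, C., and Zhou, H. Correlation clustering and two-edge-connected augmentation for planar graphs. In *STACS*, 2015.

Lange, J.-H., Karrenbauer, A., and Andres, B. Partial optimality and fast lower bounds for weighted correlation clustering. In *ICML*, 2018.

Lange, J.-H., Andres, B., and Swoboda, P. Combinatorial persistency criteria for multicut and max-cut. In *CVPR*, 2019.

Le, H. Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072, 2026.

Le, H. and Wulff-Nilsen, C. VC set systems in minor-free (di)graphs and applications. In *SODA*, 2024.

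Mader, W. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Mathematische Annalen*, 174, 1967.

Marx, D. and Pilipczuk, M. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In *ESA*, 2015.

Pyrga, E. and Ray, S. New existence proofs for ε-nets. In *SoCG*, 2008.

Räcke, H. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

Robertson, N. and Seymour, P. D. Graph minors. XVI. Excluding a non-planar graph. *Journal of Combinatorial Theory, Series B*, 89, 2003.
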